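# Does a series-parallel network help? Tight conditional bounds for the bicriteria delay management problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a train is late, one has to decide which connecting vehicles wait for it. The *bicriteria delay management problem* weighs the total delay of the vehicles against the number of passengers who miss a connection. Ginkel and Schöbel solve it by shrinking the event-activity network, and they attribute the speed of their method to networks that are almost series-parallel. We determine how much this structure can guarantee.

With times encoded in binary, the problem is NP-hard for a series-parallel network, a single source delay and unit weights. If no delay exceeds $D$ and the network can be shrunk with $c$ node reductions, all efficient points can be found in time $(D+1)^c$ times a polynomial in $D$ and the input length $N$. Under the Strong Exponential Time Hypothesis, the base $D+1$ is optimal for every $D\ge1$. For bounded treewidth, the missed connections can be approximated within $1+\varepsilon$, without additional delay, in time $N^{O(1/\varepsilon)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. We also obtain a quasi-polynomial approximation scheme for the deadline version of the discrete time/cost trade-off problem in networks of bounded treewidth.

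## 1 Introduction and Literature Review

A vehicle that waits for a late feeder saves the connection, but it carries the delay further into the network. Ginkel and Schöbel (2007) model this conflict by the *bicriteria delay management problem* (BDM). Its objectives are the sum of all delays and the weighted number of missed connections. They prove NP-hardness by a knapsack reduction, which needs large passenger weights. They compute all efficient points by serial merges, parallel merges and node reductions, and they explain their good running times by the nearly series-parallel shape of the event-activity network.

Their method comes from the *discrete time/cost trade-off problem* (DTCTP) of project planning (Bein et al. 1992; Demeulemeester et al. 1996). There the explanation can be proved. A series-parallel project is shrunk by merges alone, and one mode per cost value suffices, so the method is polynomial for small costs. We ask whether any algorithm can give such a guarantee for (BDM). Three lines of earlier work are relevant.

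1. For minimizing the delay of passengers with given routes, Gatto et al. (2004, 2005) identify polynomial and NP-complete cases. Kutner and Sommer (2025) study a related model in temporal graphs. The input of these models contains individual journeys, which (BDM) does not have.

2. The deadline version of (DTCTP) asks for the cheapest way to finish a project by a given time. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant (Svensson 2013). Approximation algorithms for general networks are given by Skutella (1998) and Daboul et al. (2020).

3. In networks of simple structure, dynamic programming works if the times are small; see Grigoriev and Woeginger (2004) for projects and Dvořák and Knop (2018) for the related length-bounded cuts. Kolman (2018) approximates length-bounded vertex cuts within a factor depending on the treewidth.

To our knowledge, none of the following bounds was known. We write $N$ for the input length.

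- (BDM) is NP-hard for series-parallel networks with one source delay, unit weights and times in binary (Theorem 1). Such an instance has only linearly many efficient points, so the difficulty does not lie in the size of the output.
- If no delay exceeds $D$, each node reduction costs at most a factor $D+1$ in running time (Theorem 2). Under the Strong Exponential Time Hypothesis (SETH), no algorithm achieves a smaller factor (Theorem 3).
- In networks of bounded treewidth, the two objectives behave differently. A loss of $1+\varepsilon$ in the delay permits a fully polynomial scheme. The same loss in the connections permits time $N^{O(1/\varepsilon)}$ (Theorem 4). Under the Exponential Time Hypothesis (ETH), time $N^{\Omega(1/\varepsilon)}$ is necessary for the latter (Theorem 1).
- With an extra polylogarithmic factor in the exponent, the second scheme extends to arbitrary nonnegative weights on the events. This includes the deadline version of (DTCTP) with arbitrary durations and bounded treewidth (Theorem 5 and Corollary 1).

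Section 2 fixes the notation. Sections 3 and 4 contain the two lower bounds, and Sections 5 and 6 the approximation schemes.

## 2 The model and the distance to a series-parallel network

An *event-activity network* $\mathcal N=(\mathcal E,\mathcal A)$ is an acyclic digraph. Its $n$ nodes are the arrivals and departures of vehicles at the stations of a public transportation network (PTN). The events of one vehicle form a path of *driving* and *waiting* activities. Each of the $m$ *changing* activities, or *connections*, leads from an arrival to the departure of another vehicle at the same station. A connection $a$ has a positive weight $w_a$. All data are integers.

Given a timetable $\Pi$ and minimal durations $L_a$, an activity $a=(i,j)$ has the slack time $s_a=\Pi_j-\Pi_i-L_a\ge0$. Driving and waiting activities may have a source delay $d_a\ge0$; for connections we set $d_a=0$. Only the *lengths* $\ell_a=d_a-s_a$ matter below. Any nonnegative slack times can be realized by spacing the events far apart in a topological order and choosing $L_a$ accordingly.

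We describe a disposition timetable $y$ by its delays $x=y-\Pi$. A vector $x$ *violates* $a=(i,j)$ if $x_j<x_i+\ell_a$. It describes a disposition timetable if $x\ge0$ and it violates only connections. These are the missed connections.

Suppose that a set $X$ of connections is dropped, meaning that they may be missed. The componentwise least disposition timetable is then
$$x^X_j=\max\big(\{0\}\cup\{x^X_i+\ell_a:\ a=(i,j)\in\mathcal A\setminus X\}\big).$$
Enlarging $X$ never increases $x^X$. With
$$F(X)=\sum_{j\in\mathcal E}x^X_j\qquad\text{and}\qquad w(X)=\sum_{a\in X}w_a,$$
the *efficient points* of (BDM) are the minimal pairs $(F(X),w(X))$. Knowing them answers the following question.

**(BDM-Dec)** Given an instance and bounds $B$ and $C$, is there a set $X$ with $w(X)\le B$ and $F(X)\le C$?

A list of sets of connections is an *$(\alpha,\beta)$-cover* if, for every $X$, it contains a set $Y$ with $F(Y)\le\alpha F(X)$ and $w(Y)\le\beta w(X)$. This notion is due to Papadimitriou and Yannakakis (2000). Covers with one exact objective are studied by Herzel et al. (2021).

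To measure the structure of $\mathcal N$, join a new source to all events without a predecessor, and join all events without a successor to a new sink. Three operations are available.

- A *serial merge* replaces a node having exactly one incoming and one outgoing arc by a single arc.
- A *parallel merge* identifies parallel arcs.
- A *node reduction* removes an event by contracting its only incoming arc or its only outgoing arc.

Let $c$ be the least number of node reductions needed to shrink the network to one arc. An optimal sequence can be found in polynomial time (Bein et al. 1992). The network is *series-parallel* if $c=0$. Note that $c$ refers to the event-activity network itself, without the timetable arcs that Ginkel and Schöbel add before shrinking.

**Lemma 1** *A tree decomposition of $\mathcal N$ of width at most $c+2$ can be found in polynomial time.*

**Proof:** Start with one bag for the final arc and undo the operations. A parallel merge requires no change. For a serial merge, attach a bag with the three nodes involved to a bag containing the merged arc. For a node reduction, add the restored node to every bag. No bag gets more than $c+3$ nodes. QED

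Our algorithms use the standard dynamic program over a tree decomposition (Cygan et al. 2015, Chapter 7), in the following form.

**Lemma 2** *Let a tree decomposition of width $\tau$ be given, and let each node have at most $q$ possible labels. For each arc, some pairs of labels may be forbidden. Consider two objectives that are sums of terms, each depending on one node or on the two ends of one arc. Assume that the terms of the first objective are nonnegative integers whose sum is always at most $Q$. Then, for every attainable value of the first objective, a labeling minimizing the second can be found with $q^{\tau+1}\,\mathrm{poly}(N,q,Q)$ arithmetic operations.*

**Proof:** Pass to a nice tree decomposition and assign each term to one bag containing its nodes. For each bag, each labeling of it and each partial value of the first objective, store the least partial value of the second. Each entry is computed from the entries of the children with $\mathrm{poly}(N,q,Q)$ operations. QED

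## 3 The delay management problem in series-parallel networks

ETH states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. We use the following known consequence (Impagliazzo et al. 2001; Jansen et al. 2016). There is a constant $\gamma_0>0$ such that Subset Sum with $\nu$ items cannot be solved in time $2^{\gamma_0\nu}$ times a polynomial in the input length.

**Theorem 1** *Consider instances with times in binary in which $\mathcal N$ is series-parallel, the PTN is a path, all weights are $1$, and there is only one source delay. On these instances (BDM-Dec) is NP-complete. Under ETH there is a constant $\gamma>0$ such that, on these instances,*

1. *(BDM-Dec) cannot be solved in time $2^{\gamma m}\,\mathrm{poly}(N)$, and*
2. *for no fixed $\varepsilon\in(0,\frac12)$ can a $(1,1+\varepsilon)$-cover be computed in time $O(N^{\gamma/\varepsilon})$.*

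We start from the following problem.

**(List-Sum)** Given $k\ge2$, a target $t\ge1$ and $k-1$ nonempty lists of numbers from $\{0,\dots,t\}$, can one number be chosen from each list so that their sum is $t$?

In the construction, a late train is accompanied by a sequence of buses. Each dropped connection lets the train recover some time. We tune the slack times so that the total delay measures the distance between the recovered time and a target. Write $z^+=\max\{z,0\}$.

**Lemma 3** *An instance of (List-Sum) with $M_0$ numbers can be transformed in polynomial time into an equivalent instance of (BDM-Dec) of the kind described in Theorem 1. It has $B=k$, $m=4M_0+2$ and $O(M_0)$ events, and its numbers have $O(\log(M_0+t))$ bits.*

**Proof:** *The numbers.* Append a $k$-th list consisting of $M_0+1$ zeros. Write the lists one after another as $v_1,\dots,v_M$, where $M=2M_0+1$, and let $f_r$ be the first index of list $r$. Put
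$$V=2kt,\qquad b_j=jV+v_j,\qquad T=\Big(M+\sum_{r<k}f_r\Big)V+t .$$
A *transversal* is a choice of one index $j_r$ from each list $r=1,\dots,k$.

For any choice of $j_1,\dots,j_{k-1}$, the index $j_k=M-\sum_{r<k}(j_r-f_r)$ belongs to list $k$. Moreover, both $t$ and $\sum_r v_{j_r}$ are smaller than $V$. Hence (List-Sum) has a solution if and only if some transversal satisfies $\sum_r b_{j_r}=T$.

Let $e_i=f_iV-1$. Then $b_j>e_i$ for $j\ge f_i$, and $b_j<e_i$ for $j<f_i$. Define
$$\varphi(b)=\sum_{i=1}^k\min\{b,e_i\},\qquad \rho_r(b)=\sum_{i\le r}(e_i-b)^++\sum_{i>r}(b-e_i)^+ .$$
Thus $\rho_r(b_j)\ge0$, with equality exactly if $j$ belongs to list $r$. Comparing terms gives
$$(k-r)b-\varphi(b)=\rho_r(b)-\sum_{i\le r}e_i. \tag{1}$$
Finally, let $R=k+6M$ and
$$u_j=U-\big(3(M-j)+1+R\big)b_j+\varphi(b_j)\qquad(j=1,\dots,M), \tag{2}$$
where $U$ is chosen so that $u_M=T+\sum_jb_j$. Put $u_0=u_1$.

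The slope of $\varphi$ is at most $k$. For $1\le j<M$ we have $b_{j+1}-b_j\ge V/2$ and $b_j\le MV$. Therefore
$$u_j-u_{j+1}\ge(R-k)(b_{j+1}-b_j)-3b_j\ge0 .$$

*The network.* A train serves the stations $0,1,\dots,2M+1+2R$. Its first driving activity has source delay $u_0$. For $j=1,\dots,M$, bus $j$ makes one trip from station $2j-1$ to station $2j$. There is a connection $a_j$ from the train to this bus at station $2j-1$, and a connection $a'_j$ back to the train at station $2j$. The slack times are

- $u_{j-1}-u_j$ for the connection $a_j$,
- $u_{j-1}-u_j+b_j$ for the waiting activity of the train at station $2j-1$,
- $u_M-T$ for its waiting activity at station $2M+1$, and
- zero for all other activities.

The network is a path with $M$ bypasses over disjoint subpaths, so it is series-parallel.

*The total delay.* If $a_j$ is dropped, bus $j$ is punctual and $a'_j$ has no effect. Replacing $a'_j$ by $a_j$ in $X$ therefore does not increase $F$. Since enlarging $X$ does not increase $F$ either, it suffices to consider
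$$X=\{a_j:j\in J\},\qquad J=\{j_1<\dots<j_k\}.$$
Let $S_j=\sum_{i\in J,\,i\le j}b_i$ and $S=S_M$. The train reaches station $1$ with delay $u_0$. By induction on $j$, the later delays are as follows. They are nonnegative by the choice of $U$.

| Events | Delay of each |
|---|---|
| train leaves $2j-1$, train reaches $2j$ | $u_j-S_{j-1}-b_j$ |
| the two events of bus $j$ | $0$ if $j\in J$, otherwise $u_j-S_{j-1}$ |
| train leaves $2j$, train reaches $2j+1$ | $u_j-S_j$ |
| the last $4R$ events of the train | $(T-S)^+$ |

We have
$$\sum_{j=1}^M(2S_{j-1}+S_j)=\sum_{j\in J}\big(3(M-j)+1\big)b_j,\qquad \sum_{j\in J}S_{j-1}=\sum_{r=1}^k(k-r)b_{j_r}.$$
Up to a term independent of $J$, the value $F(X)/2$ thus equals
$$\sum_{r=1}^k\Big[-\big(3(M-j_r)+1\big)b_{j_r}-u_{j_r}+(k-r)b_{j_r}\Big]+2R(T-S)^+ .$$
By (2) and (1), the bracket equals $Rb_{j_r}+\rho_r(b_{j_r})$, again up to a term independent of $J$. Since $(S-T)+2(T-S)^+=|S-T|$, we obtain
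$$F(X)=C+2\sum_{r=1}^k\rho_r(b_{j_r})+2R\,|S-T| .$$
The constant $C$ can be computed by evaluating this identity for one set $J$. Hence $F(X)\le C$ if and only if $J$ is a transversal with $S=T$. QED

**Proof of Theorem 1:** Membership in NP is clear. Take a Subset Sum instance with $\nu$ items and target $t$. We use the usual reduction to (List-Sum): divide the items evenly into $k-1$ blocks, and list for each block its subset sums that do not exceed $t$.

For $k=\nu+1$, Lemma 3 gives a polynomial reduction with $m\le10\nu$. This proves NP-hardness, and it proves statement 1 with $\gamma=\gamma_0/10$.

For statement 2, let $k=\lceil1/\varepsilon\rceil-1$. Then $k\ge2$ and $1/(2\varepsilon)\le k<1/\varepsilon$. Since $(1+\varepsilon)k<k+1$, a $(1,1+\varepsilon)$-cover decides the instance of Lemma 3. The length $N$ of this instance is at most $2^{\nu/(k-1)}\le2^{2\nu/k}$ times a polynomial in the length of the Subset Sum instance. Hence $N^{\gamma/\varepsilon}\le N^{2\gamma k}$ is at most $2^{4\gamma\nu}$ times a polynomial, which contradicts ETH. QED

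Taking $k=\nu+1$ and $\varepsilon=1/(k+1)$ also shows that $(1,1+\varepsilon)$-covers cannot be computed in time polynomial in $N$ and $1/\varepsilon$, unless P = NP.

## 4 The price of a node reduction

The times in Theorem 1 are exponentially large. The next result shows that this cannot be avoided, unless P = NP.

**Theorem 2** *Suppose that no event is delayed by more than $D$ when all connections are maintained. Then all efficient points, each with a timetable, can be computed in time $(D+1)^c\,\mathrm{poly}(N,D)$.*

**Proof:** Every $x^X$ lies in $\{0,\dots,D\}^{\mathcal E}$. Apply Lemmas 1 and 2 with the delays as labels, and forbid violations of driving and waiting activities. The first objective is the total delay, which is at most $nD$. The second is the weight of the violated connections. Finally, discard the dominated pairs. QED

We now show that the base $D+1$ is best possible. SETH states that for every $\delta>0$ there is a clause length for which satisfiability with $\nu$ variables cannot be decided in time $O((2-\delta)^\nu)$. Lower bounds for width parameters under this hypothesis go back to Lokshtanov et al. (2018).

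We use the following theorem of Lampis (2020). Under SETH, for every $D\ge1$ and $\delta\in(0,1)$ there is a $q$ such that constraint satisfaction with $k$ variables over $\{0,\dots,D\}$ and constraints of arity at most $q$ cannot be decided in time $(D+1-\delta)^k$ times a polynomial.

**Theorem 3** *Let $D\ge1$ and $\delta\in(0,1)$ be fixed. Under SETH, (BDM-Dec) cannot be solved in time $(D+1-\delta)^c\,\mathrm{poly}(N)$. This holds even if the PTN is a path, all weights are $1$, and there is a single source delay, of size $D$.*

Delays propagate monotonically, whereas constraints need not be monotone. We overcome this by using the two bounds $B$ and $C$ to fix how often each value occurs. Negative coefficients can then be removed by adding a symmetric function. The idea is related to the monotone simulation of slice functions by Berkowitz (1982).

**Proof:** Take a constraint satisfaction instance as above. We may assume that $k\ge q$ and that each constraint involves exactly $q$ variables. For $\xi\in\{0,\dots,D\}^k$, let $h(\xi)$ be the number of violated constraints. The *histogram* of $\xi$ records how many coordinates take each value.

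*Rewriting the constraints.* For a set $I$ of variables and $\sigma\in\{0,\dots,D\}^I$, put
$$\phi_{I,\sigma}(\xi)=\max_{i\in I}(\xi_i-\sigma_i)^+ .$$
If $\sigma'_i=\min\{\sigma_i+1,D\}$, then $1-\phi_{I,\sigma}+\phi_{I,\sigma'}$ is the indicator function of "$\xi_i\le\sigma_i$ for all $i\in I$". By inclusion and exclusion, the indicator function of a single tuple on $I$ is a signed sum of at most $2^{|I|}$ such functions. We can therefore compute polynomially bounded integers $h_0$ and $\alpha_{I,\sigma}$ with
$$h=h_0+\sum_{|I|=q}\sum_\sigma\alpha_{I,\sigma}\phi_{I,\sigma}.$$
Let $A=\max|\alpha_{I,\sigma}|$ and $\Phi=\sum_{|I|=q}\sum_\sigma\phi_{I,\sigma}$. By symmetry, $\Phi(\xi)$ depends only on the histogram of $\xi$. The function
$$G_0=h-h_0+A\Phi$$
is a combination of the $\phi_{I,\sigma}$ with nonnegative integer coefficients. Choose a polynomially bounded integer $\Lambda$ with $0\le G_0<\Lambda$.

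Next, let $\psi(z)=(k+1)^z-1$ and $\Psi(\xi)=\sum_i\psi(\xi_i)$. The digits of $\Psi(\xi)+k$ in base $k+1$ form the histogram of $\xi$. Since $\psi$ is increasing and convex with $\psi(0)=0$, it is on $\{0,\dots,D\}$ a nonnegative integer combination of the functions $(z-\sigma)^+$. Consequently,
$$G=\Lambda\Psi+G_0$$
is a sum of polynomially many terms $\phi_{I,\sigma}$, with repetitions allowed.

*The network.* All slack times not mentioned are zero.

- One vehicle goes from station $0$ to station $1$ and has source delay $D$.
- For each variable $i$ and each $z\in\{1,\dots,D\}$, there are $\psi(z)-\psi(z-1)$ *feeders of level $z$* from station $1$ to station $2$. Each has a connection from the delayed vehicle with slack $D-z$.
- For each variable $i$, one *train* goes from station $2$ to station $3$. It has a connection from each feeder of $i$.
- For each term $\phi_{I,\sigma}$ of $G$ and each $i\in I$, there are $k\psi(D)+1$ *shuttles* from station $3$ to station $4$. Each has a connection from train $i$ with slack $\sigma_i$.
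- For each term, one *bus* starts at station $4$ and makes $Q$ consecutive trips. It has a connection from each shuttle of that term.

Choose $Q$, polynomially bounded, so that $2Q$ exceeds $D$ times the number of events not belonging to buses. The network has polynomial size.

Merges turn the feeders and the trip of train $i$ into a single arc entering the arrival of that train. Apply a node reduction to each of these $k$ arrivals. All shuttles then start from the same node, and merges complete the shrinking. Hence $c\le k$.

*The two objectives.* Let $|X|\le k\psi(D)$, and let $\xi_i$ be the delay of train $i$ in $x^X$. Each feeder of $i$ with level above $\xi_i$ has one of its two connections in $X$. Thus
$$|X|\ge k\psi(D)-\Psi(\xi). \tag{3}$$
Conversely, every $\xi$ is attained with equality in (3), by dropping the incoming connections of exactly these feeders.

In every group of $k\psi(D)+1$ shuttles, at least one has neither of its connections in $X$. All $2Q$ events of the bus for the term $\phi_{I,\sigma}$ therefore have delay $\phi_{I,\sigma}(\xi)$. By the choice of $Q$,
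$$2Q\,G(\xi)\le F(X)<2Q\,\big(G(\xi)+1\big). \tag{4}$$

Fix a histogram $\pi$, and let $\Psi_\pi$ and $\Phi_\pi$ be the corresponding values of $\Psi$ and $\Phi$. Set
$$G_\pi=\Lambda\Psi_\pi-h_0+A\Phi_\pi,\qquad B=k\psi(D)-\Psi_\pi,\qquad C=2Q(G_\pi+1)-1 .$$

**Claim:** The answer to (BDM-Dec) is yes if and only if some satisfying assignment has histogram $\pi$.

A satisfying assignment $\xi$ with histogram $\pi$ has $G(\xi)=G_\pi$. The set attaining equality in (3) then meets both bounds.

Conversely, let $X$ meet both bounds. By (3) and (4), we have $\Psi(\xi)\ge\Psi_\pi$ and $G(\xi)\le G_\pi$. Evaluating $G_0$ at any assignment with histogram $\pi$ shows that $-h_0+A\Phi_\pi<\Lambda$. Hence
$$\Lambda\Psi(\xi)\le G(\xi)<\Lambda(\Psi_\pi+1).$$
It follows that $\Psi(\xi)=\Psi_\pi$, so $\xi$ has histogram $\pi$. Then $h(\xi)=G(\xi)-G_\pi\le0$, which proves the claim.

There are at most $(k+1)^D$ histograms. The supposed algorithm would thus decide the constraint satisfaction instance in time $(D+1-\delta)^k$ times a polynomial, contradicting the theorem of Lampis. QED

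## 5 An approximation scheme for (BDM)

We return to arbitrary times and show that statement 2 of Theorem 1 is tight. From now on, a tree decomposition of width $\tau\ge1$ is given, and $0<\varepsilon\le1$. By Lemma 1 one may take $\tau=c+2$. We number the events $1,\dots,n$ in topological order.

The first step is to optimize near a given vector.

**Lemma 4** *Given an integer vector $\hat x\ge0$ and integers $\theta,K\ge1$, all of polynomial encoding length, one can compute in time $(KN)^{O(\tau)}$ a list with the following property. Let $x$ be a disposition timetable that misses connections of total weight $W$ and satisfies $|x_j-\hat x_j|\le K\theta$ for all $j$. Then the list contains a set $Y$ with $w(Y)\le W$ and $F(Y)<\sum_jx_j+\theta$.*

**Proof:** Let $\eta=\theta/n^2$. The labels of event $j$ are the nonnegative multiples of $\eta$ in $[\hat x_j-K\theta-\eta,\ \hat x_j+K\theta]$. Say that a labeling $z$ *breaks* $a=(i,j)$ if $z_j<z_i+\ell_a-\eta$. We allow only connections to be broken.

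There are $O(Kn^2)$ equally spaced labels per event. Hence Lemma 2 finds, for each value of $\sum_jz_j$, a labeling whose broken connections have least weight. We list these sets of broken connections.

Rounding $x$ down to multiples of $\eta$ gives a labeling that breaks only activities violated by $x$. So some listed set $Y$ has $w(Y)\le W$ and comes from a labeling $z$ with $\sum_jz_j\le\sum_jx_j$. The vector with entries $z_j+(j-1)\eta$ violates nothing outside $Y$. Therefore $F(Y)<\sum_jz_j+\theta$. QED

It remains to find $\hat x$ and to compensate for the error $\theta$. As in the knapsack scheme of Frieze and Clarke (1984), we guess about $1/\varepsilon$ heavy parts of the solution. The main observation is that the error of the resulting prediction is bounded in terms of the delay that can be saved cheaply at a single event. This saving pays for the rounding.

Suppose that each event $j$ has a budget $B_j\ge0$. For an integer vector $x$, let $\Gamma_j(x)$ be the least integer $\xi\ge0$ such that the activities $a=(i,j)$ with $x_i+\ell_a>\xi$ are all connections and have total weight at most $B_j$. For every integer $e\ge0$, the definition gives
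$$x_i\le x'_i+e\ \text{ for all } i<j\quad\Longrightarrow\quad\Gamma_j(x)\le\Gamma_j(x')+e. \tag{5}$$

**Algorithm 1 for computing a $(1,1+\varepsilon)$-cover**

**Initialize:** Let $p=\lceil1/\varepsilon\rceil$, and put the empty set into the list.

Perform Steps 1 and 2 for every number $\beta=(1+1/p)^r/p$, $r=0,1,\dots$, that does not exceed the total weight, and for every vector $h$ of nonnegative integers with $\sum_jh_j\le p$.

**Step 1:** Set $B_j=(h_j+1)\beta$. Compute $\hat x_j=\Gamma_j(\hat x)$ for $j=1,\dots,n$. Add the set of connections violated by $\hat x$ to the list.

**Step 2:** For each power of two $\theta$ with $1\le\theta\le F(\emptyset)$, add the output of Lemma 4 for $\hat x$, $\theta$ and $K=2n$.

**Theorem 4** *Given a tree decomposition of width $\tau$,*

1. *a $(1+\varepsilon,1)$-cover can be computed in time $(N/\varepsilon)^{O(\tau)}$, and*
2. *Algorithm 1 computes a $(1,1+\varepsilon)$-cover in time $\mathrm{poly}(1/\varepsilon)\,N^{1/\varepsilon+O(\tau)}$.*

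**Proof:** For statement 1, apply Lemma 4 with $\hat x=0$, $K=\lceil2/\varepsilon\rceil$ and all powers of two $\theta\le\max\{1,F(\emptyset)\}$. Given $X$, consider the value $\theta$ with $\theta\le\max\{1,\varepsilon F(X)\}<2\theta$. Then $x^X_j\le K\theta$ for all $j$. Some listed set $Y$ hence has $w(Y)\le w(X)$ and, by integrality,
$$F(Y)\le F(X)+\theta-1\le(1+\varepsilon)F(X).$$

For statement 2, there are at most $(n+1)^p$ vectors $h$ and polynomially many values of $\beta$ and $\theta$. This gives the running time.

Now let $X$ be given and put $x=x^X$. We may assume that $X$ consists exactly of the connections violated by $x$, and that $X\ne\emptyset$. One of the values $\beta$ satisfies
$$\frac{w(X)}{p+1}<\beta\le\frac{w(X)}p .$$
Let $X_j$ be the set of connections of $X$ that enter $j$, and let $h_j=\lfloor w(X_j)/\beta\rfloor$. Then $\sum_jh_j\le p$, so the algorithm considers this choice. Since $w(X_j)\le B_j$, we have $\Gamma_j(x)\le x_j$. Put
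$$\Delta=\max_j\big(x_j-\Gamma_j(x)\big).$$
By (5) and induction on $j$,
$$x_j-j\Delta\le\hat x_j\le x_j. \tag{6}$$

**Case 1:** $\Delta=0$. Then $\hat x=x$, and Step 1 lists $X$.

**Case 2:** $\Delta\ge1$. Let $j$ attain the maximum, and obtain $x'$ from $x$ by lowering $x_j$ to $\Gamma_j(x)$. Only activities entering $j$ can become violated. The violated activities entering $j$ are connections, they include $X_j$, and their weight is at most $B_j\le w(X_j)+\beta$. So $x'$ is a disposition timetable that misses weight at most $w(X)+\beta\le(1+\varepsilon)w(X)$. Its total delay is $F(X)-\Delta$.

Take the power of two $\theta$ with $\Delta/2<\theta\le\Delta$. By (6), we have $|x'_i-\hat x_i|\le n\Delta\le2n\theta$ for all $i$. Step 2 therefore lists a set $Y$ with $w(Y)\le(1+\varepsilon)w(X)$ and $F(Y)<F(X)-\Delta+\theta\le F(X)$. QED

## 6 Weighted events and project deadlines

Algorithm 1 relies on every event contributing to the total delay. One may wish to count arrivals only, or to weight them by passenger numbers. In project planning, only the last event counts. We therefore consider
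$$F_g(X)=\sum_jg_jx^X_j$$
with nonnegative integers $g_j$ given in binary. A saving at a single event may now be worthless. Nevertheless, the lower bound of Theorem 1 remains tight up to a polylogarithmic factor in the exponent.

In this section, $\mathcal N$ may be any acyclic digraph with integer lengths, parallel arcs allowed, in which some arcs are declared to be connections.

**Theorem 5** *Given a tree decomposition of width $\tau$, a $(1,1+\varepsilon)$-cover for the objectives $F_g$ and $w$ can be computed in time $N^{O(\tau^7\log^3N/\varepsilon)}$.*

We begin with some preparations. If $1/\varepsilon>N$, we enumerate all sets. Otherwise we list the empty set and try each value $w^*$ for the largest weight in the set $X$ to be covered. Heavier connections are treated as arcs that cannot be dropped. The other weights are replaced by $\lceil w_am/(\varepsilon w^*)\rceil$. This loses a factor of at most $1+\varepsilon$, which we absorb by rescaling $\varepsilon$. We may thus assume that the weights are positive and polynomially bounded.

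Delete isolated events. Add a node $s$, with an arc of length $0$ to every event; these arcs cannot be dropped. Then $x^X_j$ is the length of a longest $s$–$j$ path avoiding $X$.

A tree decomposition of width $\tau'$ can be converted in polynomial time into a binary one of width at most $3\tau'+2$ and logarithmic depth (Bodlaender and Hagerup 1998). Assign each arc to a bag containing its ends, and divide the arcs of each bag by repeated halving. This yields a binary tree of depth $H=O(\log N)$ whose nodes are sets of arcs, called *pieces*. The root contains all arcs, the leaves are single arcs, and each inner piece is the disjoint union of its children.

The *boundary* $\partial P$ of a piece $P$ consists of $s$ and all nodes incident with arcs both inside and outside $P$. Its size is at most some $\omega=O(\tau)$. Both ends of a leaf belong to its boundary.

Let $\lambda_P(X;p,q)$ be the length of a longest $p$–$q$ path in $P\setminus X$, or $-\infty$ if there is none. Put $\eta=\varepsilon/(2\omega^2H)$. For each piece $P$ we compute two objects.

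- A *table* gives, for all distinct $p,q\in\partial P$ and each integer budget $b$ up to the total weight, a set $Y\subseteq P$ of connections with $w(Y)\le2b$ and
$$\lambda_P(Y;p,q)\le\lambda_P(X;p,q)\quad\text{whenever } w(X)\le b.$$
The finite values $\lambda_P(Y;p,q)$ are its *entries*.
- A *net* is a finite set $\Lambda_P\subseteq\mathbb Z\cup\{-\infty\}$ with the following property. For every set $X\subseteq P$ of connections and all distinct $p,q\in\partial P$, there are $\lambda\in\Lambda_P$ and a set $X'$ of connections with $X\subseteq X'\subseteq P$ such that
$$w(X')\le(1+\eta)w(X)\qquad\text{and}\qquad\lambda_P(X';p,q)\le\lambda\le\lambda_P(X;p,q).$$

For a leaf, both are immediate. The length of its arc is a table entry, obtained for $b=0$. Let $K=2\omega+\lceil4\omega^3H/\eta\rceil$.

**Lemma 5** *Given tables for all proper subpieces of an inner piece $P$, a net for $P$ can be computed in time $N^{O(K)}$.*

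**Proof:** Let $\Lambda_P$ consist of $-\infty$ and all numbers $\sigma+i2^r$, where $\sigma$ is a sum of at most $K$ of the given entries, $0\le i<2K$, and $1\le2^r\le1+2\sum_a|\ell_a|$.

Fix $X,p,q$, and write $x_v=\lambda_P(X;p,v)$. Let $\mu$ be the least value of $\lambda_P(X';p,q)$ over all $X'\supseteq X$ with $w(X')\le(1+\eta)w(X)$. We must find a net point in $[\mu,x_q]$, and we may assume that $\mu$ is finite. Put $\theta=x_q-\mu+1$.

Call a pair $(u,v)$ with finite $x_u,x_v$ *short* if
$$0\le x_v-x_u-T<\theta$$
for one of the given entries $T$. Let $d(v)$ be the least number of short pairs in a chain from $p$ to $v$.

**Claim:** $d(q)\le K$.

Suppose not. We select a cheap layer of $d$, in the spirit of Baker (1994). Say that an inner piece $Q\subseteq P$ *meets* a number $\rho\in\{1,\dots,K\}$ if a child of $Q$ has a boundary node $v$ with $d(v)=\rho$. Each piece meets at most $2\omega$ numbers.

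Obtain $X_\rho$ from $X$ as follows. For every proper subpiece $Q$ that meets $\rho$, add its table sets for the budget $w(X\cap Q)$ and all pairs in $\partial Q$. Every arc lies in at most $H$ proper subpieces, so
$$\sum_{\rho=1}^Kw(X_\rho\setminus X)\le4\omega^3H\,w(X).$$
By the choice of $K$, some $\rho$ not met by $P$ satisfies $w(X_\rho)\le(1+\eta)w(X)$.

By the definition of $\mu$, the set $P\setminus X_\rho$ contains a $p$–$q$ path $\pi$ of length greater than $x_q-\theta$. Since $x$ violates no arc of $\pi$, every subpath of $\pi$ from $u$ to $v$ has its length in
$$(\,x_v-x_u-\theta,\ \ x_v-x_u\,]. \tag{7}$$
Call such a subpath *crossing* if $d(u)<\rho\le d(v)$.

Choose a minimal piece $Q\subseteq P$ that contains a crossing subpath whose ends $u,v$ lie in $\partial Q$ and do not form a short pair. Such a piece exists, since $P$ qualifies. By (7), the ends of a single arc of $\pi$ form a short pair, so $Q$ is not a leaf.

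Divide the subpath into maximal parts lying in one child of $Q$. Each part joins two boundary nodes of that child, and one of the parts is crossing. By minimality its ends form a short pair, so its last node has $d$-value exactly $\rho$. Hence $Q$ meets $\rho$, and in particular $Q\ne P$.

Thus $X_\rho$ contains the table set of $Q$ for $u,v$ and the budget $w(X\cap Q)$. Its entry $T$ is at least the length of the subpath from $u$ to $v$. On the other hand,
$$T\le\lambda_Q(X\cap Q;u,v)\le x_v-x_u .$$
By (7), the pair $(u,v)$ is short. This contradiction proves the claim.

The claim gives $x_q=\sigma+e$, where $\sigma$ is a sum of at most $K$ entries and $0\le e<K\theta$. Choose $r$ with $2^r\le\theta<2^{r+1}$. Then $\sigma+2^r\lfloor e/2^r\rfloor$ belongs to $\Lambda_P$ and lies in $[\mu,x_q]$. QED

**Lemma 6** *Let nets for all proper subpieces of an inner piece $P$ be given. Let $Z$ consist of $-\infty$ and all sums of at most $\omega(H+1)$ of their points. For every $p\in\partial P$ and every set $X\subseteq P$ of connections, there is a vector $z$ on the nodes of $P$, with values in $Z$, such that*

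- *$z_p=0$ and $z_v\le\lambda_P(X;p,v)$ for all $v$, and*
- *the arcs of $P$ violated by $z$ are connections of total weight at most $(1+\varepsilon)w(X)$.*

**Proof:** Process the proper subpieces $Q$ level by level, from the top. For each pair of distinct nodes $u,v\in\partial Q$, apply the net property to the currently dropped connections in $Q$, and enlarge the dropped set accordingly. If the net point $\lambda$ is finite, create a *shortcut* $(u,v)$ of length $\lambda$ belonging to $Q$.

The pieces of one level are disjoint. The final dropped set $X'$ therefore has weight at most
$$(1+\eta)^{\omega^2H}w(X)\le(1+\varepsilon)w(X).$$

Each shortcut of $Q$ is no longer than some path in $Q$ with the same ends that avoids everything dropped earlier. In particular, the shortcuts form an acyclic graph. Let $z_v$ be the length of a longest path of shortcuts from $p$ to $v$, or $-\infty$ if there is none. Then $z_p=0$ and $z_v\le\lambda_P(X;p,v)$. Every arc outside $X'$, being a leaf, has a shortcut of at least its own length. So $z$ violates only arcs of $X'$.

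It remains to show that $z_v\in Z$. Consider a path between two nodes of $\partial Q$ whose shortcuts all belong to proper subpieces of $Q$. These were created after $Q$ was processed. The path is hence no longer than the shortcut of $Q$ with the same ends.

Take a leaf of $P$ incident with $v$. This leaf and the siblings along its route up to $P$ partition $P$ into at most $H+1$ pieces. The union $U$ of their boundaries has at most $\omega(H+1)$ nodes. It contains $p$, $v$ and the boundaries of all pieces on that route.

Cut a longest shortcut path from $p$ to $v$ at the nodes of $U$. A node outside $U$ is incident with only one piece of the partition. A part consisting of several shortcuts therefore uses only proper subpieces of one such piece $Q$, and its ends lie in $\partial Q$. We can replace it by one shortcut without decreasing its length. The resulting path visits only nodes of $U$, so $z_v\in Z$. QED

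**Proof of Theorem 5:** Process the pieces from the leaves upwards. For an inner piece $P$, Lemma 5 provides a net.

To obtain its table, apply Lemma 2 to $P$ with label set $Z$ and $z_p=0$, allowing only connections to be violated. The first objective is the violated weight and the second is $z_q$. Among the labelings of weight at most $2b$, take one with least $z_q$, and let $Y$ be its set of violated connections. By Lemma 6, every $X$ with $w(X)\le b$ satisfies
$$\lambda_P(Y;p,q)\le z_q\le\lambda_P(X;p,q).$$

At the root, use $p=s$, nonnegative labels and the second objective $\sum_jg_jz_j$. List the violated set for each value of the weight. By Lemma 6, this list is a $(1,1+\varepsilon)$-cover.

Finally, $K=O(\tau^5\log^2N/\varepsilon)$ and $|Z|=N^{O(\omega HK)}$. Each of the polynomially many applications of Lemma 2 takes time $|Z|^{O(\tau)}\,\mathrm{poly}(N)$. QED

**Corollary 1** *Consider the deadline version of (DTCTP), with integer durations and costs in binary, in a project network with a tree decomposition of width $\tau$. If the deadline can be met, then a schedule that meets it and costs at most $1+\varepsilon$ times the optimum can be found in time $N^{O(\tau^7\log^3N/\varepsilon)}$.*

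**Proof:** We use the transformation of Skutella (1998). Consider an activity whose non-dominated modes have durations $t_1<\dots<t_r$ and costs $\kappa_1>\dots>\kappa_r\ge0$. Replace it by parallel arcs of lengths $t_1,\dots,t_r$. The first cannot be dropped. For $i\ge2$, the $i$-th is a connection of weight $\kappa_{i-1}-\kappa_i$.

Choosing mode $i$ corresponds to dropping all longer arcs, which have total weight $\kappa_i-\kappa_r$. Apply Theorem 5 with event weight $1$ at the end of the project and $0$ elsewhere. Select the cheapest listed set that meets the deadline. QED

## 7 Conclusions and further research

A series-parallel network alone does not make (BDM) easy, even when there are few efficient points. Together with small delays it does. Under SETH, each node reduction then costs exactly a factor $D+1$ in the worst case. For arbitrary times and bounded treewidth, approximating the missed connections without additional delay takes time $N^{\Theta(1/\varepsilon)}$ under ETH. These are worst-case statements and do not conflict with the running times that Ginkel and Schöbel observed on real data.

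Two questions remain open. The first is whether the scheme of Theorem 5 can be made polynomial for fixed $\varepsilon$ and $\tau$. The second is whether, for fixed $\varepsilon$, a $(1,1+\varepsilon)$-cover can be computed with an exponent of $N$ that does not depend on $c$.
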